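\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Over-Relaxed Proximal Gradient with Variable Step Sizes:\\ Cycles and Order-Sharp Relaxation Bounds for\\ Symmetric Affine Generalized Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the relaxed proximal gradient algorithm for the sum of a convex function and a convex quadratic with $L$-Lipschitz gradient. With a constant step size below $1/L$, it is known to converge for every relaxation factor in $(0,2)$. We show that this guarantee extends to no interval of step sizes, however short. If the step sizes vary freely in $[\beta_-,\beta_+]\subset(0,1/L]$, then the range of safe relaxation factors falls short of $2$ by $L^2(\beta_+-\beta_-)^2/(1-L\beta_-)$, up to absolute constant factors. For small and nearly equal step sizes we find the exact asymptotic constant, $1/32$. The lower bounds are attracting $4$-cycles for a strongly convex quadratic over a triangle in the plane. The matching convergence theorem also raises the safe relaxation for step sizes in any closed subinterval of $(0,1/L]$ from the classical $3/2$ to $1+1/\sqrt2$.
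\end{abstract}

\section{Introduction}\label{sec:1}

Given a closed proper convex function $\theta$ on $\R^n$ and a monotone mapping $F$, the monotone generalized variational inequality $\mathrm{MGVI}(\theta,F)$ asks for a point $x^*\in\dom\theta$ with
\[
\theta(x)-\theta(x^*)+\ip{x-x^*}{F(x^*)}\ge0\qquad\text{for all }x\in\R^n .
\]
We study the symmetric affine case.

\begin{assumption}\label{as}
(a) $F(x)=Mx+q$, where $M$ is symmetric positive semi-definite and $\|M\|\le L$. (b) The solution set $\Omega^*$ is nonempty.
\end{assumption}

The solutions are then the minimizers of $f(x)=\theta(x)+\frac12\ip{x}{Mx}+\ip qx$. The lasso and convex quadratic programming have this form. Building on He's projection and contraction methods \cite{He94,He97}, You \cite{You} proposed five predictor-corrector algorithms for MGVI. The one with the smallest CPU time in the lasso experiment of \cite{You}, called $\mathrm{PGA}_{b_2}$, is
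\begin{equation}\label{alg}
\begin{aligned}
&\textbf{Predictor:}&\tilde x^k&=\Prox_{\beta_k\theta}\big(x^k-\beta_kF(x^k)\big),\\
&\textbf{Corrector:}&x^{k+1}&=x^k-\gamma(x^k-\tilde x^k),
\end{aligned}
\end{equation}
with $\beta_k\equiv\beta<1/L$. It converges for every $\gamma\in(0,2)$. This range was also obtained, again with a constant step size, by Condat, Kitahara, Contreras and Hirabayashi \cite{CKCH}. Three of the algorithms in \cite{You} allow the step size to change at every iteration, while $\mathrm{PGA}_{b_2}$ does not. We ask how far its convergence theorem can be extended in this direction.

For variable step sizes $\beta_k\in[\beta_-,\beta_+]$, the theory of averaged operators gives convergence when $\gamma<2-L\beta_+/2$; see Combettes and Yamada \cite{CY}, and \cite{CTZ} for a variable metric version. This theory applies to every $1/L$-cocoercive $F$, and its bound does not approach $2$ as $\beta_-\to\beta_+$. We know of no earlier convergence theorem or counterexample for freely varying step sizes and relaxation factors strictly between $2-L\beta_+/2$ and $2$.

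Throughout, let $0<\beta_-\le\beta_+\le1/L$ and $\beta_-<1/L$. We call $\gamma$ \emph{admissible} if the sequence $\{x^k\}$ in \eqref{alg} converges to a solution for every problem satisfying Assumption~\ref{as}, every $x^0$, and every sequence $\{\beta_k\}\subset[\beta_-,\beta_+]$. Let $\gamma^*$ be the largest $\Gamma\le2$ such that all $\gamma\in(0,\Gamma)$ are admissible. Our main result is
\begin{equation}\label{main}
\frac1{300}\cdot\frac{L^2(\beta_+-\beta_-)^2}{1-L\beta_-}\;\le\;2-\gamma^*\;\le\;\frac35\cdot\frac{L^2(\beta_+-\beta_-)^2}{1-L\beta_-}.
\end{equation}
Thus the whole range $(0,2)$ is admissible if and only if $\beta_-=\beta_+$. On the other hand, for small step sizes the loss is at most quadratic in $L\beta_+$, whereas the classical bound loses a linear term. We also prove that
\begin{equation}\label{asym}
2-\gamma^*=\Big(\frac1{32}+o(1)\Big)L^2(\beta_+-\beta_-)^2\qquad\text{as }L\beta_+\to0\text{ and }\beta_-/\beta_+\to1 .
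\end{equation}
Finally, every $\gamma\in(0,1+1/\sqrt2\,]$ is admissible for every interval as above, while $\gamma=1.9$ is not admissible for $[0.02/L,1/L]$.

In our examples $\theta$ is the indicator function of a triangle in $\R^2$, so they apply to the over-relaxed gradient projection method as well. They use two step sizes in a pattern of period four, and convergence fails on an open set of initial points. Cycles have been used before to disprove convergence of other first-order methods \cite{LRP,GDT}. Our convergence proof uses a Lyapunov function modelled on the forward-backward envelope \cite{PB}. It evaluates $f$ at a running average of the predictors, a device familiar from accelerated methods \cite{AT}. The new point is to choose the averaging weights so that they absorb the changes of step size.

Section~\ref{sec:2} collects preliminaries. Section~\ref{sec:3} proves the upper bounds in \eqref{main} and \eqref{asym}, and Section~\ref{sec:4} proves the lower bounds. Section~\ref{sec:5} discusses the other constant-step algorithm of \cite{You}. Section~\ref{sec:6} gives the example with $\gamma=1.9$.

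\section{Notations and preliminaries}\label{sec:2}

Replacing $(\theta,F,\beta_k)$ by $(\theta/L,F/L,L\beta_k)$ does not change the iterates, so from now on $L=1$. We write $\|x\|_G^2=\ip x{Gx}$, $f^*=\min f$, $e^k=x^k-\tilde x^k$, and
\[
\tau=\gamma-1,\qquad\eta=2-\gamma,\qquad\Delta=\beta_+-\beta_-,\qquad\Lambda=\frac{\Delta^2}{1-\beta_-}.
\]
Note that $\tau+\eta=1$ and $1-\tau^2=\gamma\eta$. The optimality condition of the predictor is
\begin{equation}\label{sub}
e^k/\beta_k-F(x^k)\in\partial\theta(\tilde x^k),\qquad\text{equivalently}\qquad(I-\beta_kM)e^k/\beta_k\in\partial f(\tilde x^k).
\end{equation}
The next lemma is standard. It reduces convergence to the summability of $\|e^k\|^2$.

\begin{lemma}\label{lem}
Let Assumption~\ref{as} hold, let $\{\beta_k\}$ be any bounded sequence with $\inf\beta_k>0$, and let $x^{k+1}=x^k-t_ke^k$ with $0<t_k\le2$. Then for every $x^*\in\Omega^*$,
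\begin{equation}\label{fejer}
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-t_k\Big((2-t_k)\|e^k\|^2-\frac{\beta_k}2\|e^k\|_M^2\Big).
\end{equation}
If $\sum_k\|e^k\|^2<\infty$, then $\{x^k\}$ converges to a point of $\Omega^*$.
\end{lemma}

\begin{proof}
Put $d=x^k-x^*$. Since $-F(x^*)\in\partial\theta(x^*)$, \eqref{sub} and the monotonicity of $\partial\theta$ give $\ip{e^k-\beta_kMd}{d-e^k}\ge0$. Hence
\[
\ip{e^k}d\ge\|e^k\|^2+\beta_k\ip{Md}{d-e^k}\ge\|e^k\|^2-\tfrac14\beta_k\|e^k\|_M^2,
\]
and \eqref{fejer} follows by expanding $\|d-t_ke^k\|^2$.

Let $\sum_k\|e^k\|^2<\infty$. By \eqref{fejer}, the increases of $\|x^k-x^*\|^2$ are summable, so this quantity converges for each $x^*\in\Omega^*$. In particular $\{x^k\}$ has a limit point $\bar x$. Since $e^k\to0$ and $\partial f$ has a closed graph, \eqref{sub} gives $0\in\partial f(\bar x)$. Taking $x^*=\bar x$ shows that $x^k\to\bar x$.
\end{proof}

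\section{Convergence of $\mathrm{PGA}_{b_2}$ with Variable Step Sizes}\label{sec:3}

The proof in \cite{You} measures the distance to a solution in the norm of $I-\beta M$, and this norm changes with $\beta$. We use instead one fixed norm and a moving reference point. Put
\[
\lambda=\sqrt{\beta_-\beta_+}<1,\qquad u=\beta_+-\lambda,\qquad G=I-\lambda M\succ0,
\]
\[
K_0=\frac{u^2}{(1-\lambda)(1+u)},\qquad K_{1/2}=\frac{u^2}{(1-\lambda)(2-\beta_+)^2},\qquad K=\min\{K_0,K_{1/2}\}.
\]
Let $1<\gamma<2$, fix $m\in\{0,\frac12\}$, and define
\[
b_k=\frac{(1-\lambda m)\beta_k}{1-\beta_km},\qquad\kappa=\frac{(1-\lambda m)\beta_+}{1-\beta_+m},\qquad\omega_k=\frac{\gamma b_k}{\kappa+\tau b_k}.
\]
Then $\kappa\ge\beta_+$ and $0<b_k\le\kappa$, so $0<\omega_k\le1$. Starting from any $z^0\in\dom\theta$, let
\[
z^{k+1}=z^k+\omega_k(\tilde x^k-z^k),\qquad V_k=2\kappa\big(f(z^k)-f^*\big)+\|x^k-z^k\|_G^2\ \ge0 .
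\]
The points $z^k$ occur only in the analysis.

\begin{proposition}\label{prop:V}
Under Assumption~\ref{as}, if $\beta_k\in[\beta_-,\beta_+]$, then the iteration \eqref{alg} satisfies
\[
V_{k+1}\le V_k-\big(\gamma(2-\gamma)-K_m\big)\|e^k\|_G^2 .
\]
\end{proposition}

\begin{proof}
We drop the index $k$ from $\beta_k,b_k,\omega_k,e^k$, and put $v=\tilde x^k-z^k$. The function $f-\frac12\|\cdot\|_M^2$ is convex. With \eqref{sub}, this gives
\begin{align*}
f(z^{k+1})-f(z^k)&\le\omega\big(f(\tilde x^k)-f(z^k)\big)-\tfrac12\omega(1-\omega)\|v\|_M^2\\
&\le\frac\omega\beta\ip{(I-\beta M)e}v-\tfrac12\omega(2-\omega)\|v\|_M^2 .
\end{align*}
Next, $x^k-z^k=v+e$ and $x^{k+1}-z^{k+1}=(1-\omega)v-\tau e$. Hence
\[
\|x^{k+1}-z^{k+1}\|_G^2-\|x^k-z^k\|_G^2=-\omega(2-\omega)\|v\|_G^2-2s\ip{Ge}v-\gamma\eta\|e\|_G^2,
\]
where $s=\gamma-\tau\omega=\gamma\kappa/(\kappa+\tau b)$. The definitions of $\omega$ and $b$ give
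\[
\kappa\omega=sb,\qquad\frac b\beta(I-\beta M)-G=\frac{\beta-\lambda}{1-\beta m}(mI-M),
\]
and, because $2\kappa-\eta b\ge\gamma\kappa$,
\[
\omega(2-\omega)=\frac{\gamma b(2\kappa-\eta b)}{(\kappa+\tau b)^2}\ge\frac{s^2b}\kappa .
\]
Combining these relations, we obtain
\[
V_{k+1}-V_k\le-\frac{s^2b}\kappa\|v\|_{G+\kappa M}^2+2s\frac{\beta-\lambda}{1-\beta m}\ip{(mI-M)e}v-\gamma\eta\|e\|_G^2 .
\]
We maximize the right side over $v$ in an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i\in[0,1]$. This yields $V_{k+1}-V_k\le\sum_iT(\mu_i)e_i^2-\gamma\eta\|e\|_G^2$, where
\[
T(\mu)=\frac\kappa b\cdot\frac{(\beta-\lambda)^2(\mu-m)^2}{(1-\beta m)^2\big(1+(\kappa-\lambda)\mu\big)}
=\frac{\beta_+(\beta-\lambda)^2}\beta\cdot\frac{(\mu-m)^2}{(1-\beta m)(1-\beta_+m)\big(1+(\kappa-\lambda)\mu\big)} .
\]
The function $\beta\mapsto\beta_+(\beta-\lambda)^2/\beta$ is convex and equals $u^2$ at both $\beta_-$ and $\beta_+$. Also $\kappa-\lambda\ge u$. Therefore
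\[
\frac{T(\mu)}{1-\lambda\mu}\le\frac{u^2(\mu-m)^2}{(1-\beta_+m)^2(1-\lambda\mu)(1+u\mu)} .
\]
For $m=0$ the right side is nondecreasing on $[0,1]$, since $\mu/(1-\lambda\mu)$ and $\mu/(1+u\mu)$ are, and it equals $K_0$ at $\mu=1$. For $m=\frac12$ it is at most $K_{1/2}$. Thus $\sum_iT(\mu_i)e_i^2\le K_m\|e\|_G^2$.
\end{proof}

\begin{theorem}[Convergence with variable step sizes]\label{thm:conv}
Every $\gamma\in(0,1+\sqrt{1-K})$ is admissible. In particular, every $\gamma\in(0,1+1/\sqrt2\,]$ is admissible, and $2-\gamma^*\le\frac35\Lambda$.
\end{theorem}

\begin{proof}
Since $u\le1-\lambda<1$, we have $K\le K_0\le u/(1+u)<\frac12$. If $\gamma\le1$, then \eqref{fejer} and $\beta_k\le1$ give $\sum_k\|e^k\|^2<\infty$. If $1<\gamma<1+\sqrt{1-K}$, then $\gamma(2-\gamma)>K$, and summing Proposition~\ref{prop:V} with $K_m=K$ gives the same conclusion. In both cases Lemma~\ref{lem} proves convergence.

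The function $t\mapsto(\beta_+-t)^2/(1-t)$ is nonincreasing on $[0,\lambda]$, and $\beta_-\le\lambda$. Hence $K\le u^2/(1-\lambda)\le\Lambda$, and
\begin{equation}\label{upper}
2-\gamma^*\le\frac K{1+\sqrt{1-K}}\le\frac\Lambda{1+1/\sqrt2}\le\frac35\Lambda .
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}
If $\beta_-=\beta_+$, then $K=0$ and we recover the theorem of \cite{You}. Theorem~\ref{thm:conv} also always improves on the bound $2-\beta_+/2$, because $1-\sqrt{1-K}\le1-(1+u)^{-1/2}\le u/2<\beta_+/2$.
\end{remark}

\section{Cycles of $\mathrm{PGA}_{b_2}$ on a Triangle}\label{sec:4}

When $\gamma$ is close to $2$ and the feasible set is small, the corrector is nearly a reflection. The iterates then oscillate between points near some vector $a$ and points near $-a$, losing a fraction of about $\eta$ of their amplitude per step. Changing the step size moves the predictor sideways, in a direction $h$. We shape the feasible set so that this sideways motion restores the lost amplitude.

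\subsection{A criterion for an attracting cycle}

Let $1<\gamma<2$ and $\rho=\gamma/(1+\tau^2)$. For linearly independent $a,h\in\R^2$, put
\begin{equation}\label{points}
\begin{aligned}
w^0&=-\tau(a-\rho h),&w^1&=a+\rho h,&w^2&=-\tau(a+\rho h),&w^3&=a-\rho h,\\
y^0&=\eta a+h,&y^1&=0,&y^2&=\eta a-h,&y^3&=0 .
\end{aligned}
\end{equation}
The indices of $w$ and $y$ are read modulo $4$. From $\gamma\eta+\tau^2=1$ and $\gamma-\tau^2\rho=\rho$, we get
\begin{equation}\label{cyc}
w^{j+1}=\gamma y^j-\tau w^j=w^j-\gamma(w^j-y^j).
\end{equation}
Let $\C$ be the triangle with vertices $0,y^0,y^2$, and let $M_0=\diag(0,1)$. For step sizes $\beta_0,\dots,\beta_3>0$, define
\[
\xi^j=(w^j-y^j)/\beta_j-M_0w^j .
\]

\begin{proposition}\label{prop:cyc}
Suppose that
\begin{equation}\label{six}
\ip{\xi^i-\xi^j}{y^i}>0\qquad\text{for }i\in\{0,2\},\quad j\in\{0,1,2,3\}\setminus\{i\}.
\end{equation}
Then there are a symmetric positive definite $M$ with $\|M\|=1$ and a vector $q$ with the following property. If $\theta$ is the indicator function of $\C$ and $\beta_0,\dots,\beta_3$ are repeated periodically, then for all $x^0$ in a neighborhood of $w^0$, the iteration \eqref{alg} satisfies
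\[
\tilde x^k=y^k,\qquad x^k-w^k=(-\tau)^k(x^0-w^0)\qquad\text{for all }k .
\]
In particular, neither $\{x^k\}$ nor $\{\tilde x^k\}$ converges, although the problem has a unique solution.
\end{proposition}

\begin{proof}
Let $\delta>0$ be smaller than the six numbers in \eqref{six}. Since $y^0$ and $y^2$ are linearly independent, we can define $q$ by $\ip q{y^i}=\ip{\xi^i}{y^i}-\delta$ for $i=0,2$. We claim that
\begin{equation}\label{normal}
\ip{\xi^j-q}{y-y^j}<0\qquad\text{for every vertex }y\ne y^j\text{ of }\C .
\end{equation}
For odd $j$ and $y=y^i$, the left side is $\delta-\ip{\xi^i-\xi^j}{y^i}$. For even $j$ and $y=0$, it is $-\delta$. For $\{i,j\}=\{0,2\}$ and $y=y^i$, it is $-\ip{\xi^i-\xi^j}{y^i}$. This proves the claim.

We have $w^j-\beta_j(M_0w^j+q)-y^j=\beta_j(\xi^j-q)$. Since \eqref{normal} is strict, there are $\varepsilon,r\in(0,1)$ such that, with $M=\diag(\varepsilon,1)$, the projection of $x-\beta_j(Mx+q)$ onto $\C$ is $y^j$ whenever $\|x-w^j\|<r$. So if $\|x^k-w^k\|<r$, then $\tilde x^k=y^k$, and \eqref{cyc} gives $x^{k+1}-w^{k+1}=-\tau(x^k-w^k)$. As $0<\tau<1$, the result follows by induction.
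\end{proof}

\subsection{Any two distinct step sizes}

\begin{theorem}[Failure of convergence]\label{thm:lower}
Let $0<\beta_-<\beta_+\le1$ and $2-\Lambda/300\le\gamma<2$. Then there are $a$ and $h$ for which \eqref{six} holds with $(\beta_0,\beta_1,\beta_2,\beta_3)=(\beta_-,\beta_+,\beta_+,\beta_+)$. Hence $\gamma$ is not admissible, and $2-\gamma^*\ge\Lambda/300$.
\end{theorem}

\begin{proof}
Write $\beta=\beta_+$, $g=1-\beta$, $H=I-\beta M_0=\diag(1,g)$ and $\sigma=\Delta/\beta_-\ge\Delta/\beta$. Take the linearly independent vectors
\[
a=(g+0.18\Delta,\ 1),\qquad h=0.1\Delta\,(1,-1).
\]
Since $g+\Delta=1-\beta_-<1$ and $\Delta\le\beta(1-\beta_-)$, the hypothesis gives $\eta(g+\Delta)\le\Delta^2/300$ and $\eta\le\beta\Delta/300$. Consequently
\begin{equation}\label{est}
\begin{gathered}
1\le\|a\|^2\le2,\qquad\ip{Ha}h=0.018\Delta^2,\qquad\eta\|a\|_H^2\le\Delta^2/150,\qquad\ip ah\le-0.082\beta\Delta,\\
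\max\{\|h\|,\|y^0\|,\|y^2\|\}\le\sqrt2\,(0.1+1/300)\Delta<0.147\Delta .
\end{gathered}
\end{equation}
Put $\eta'=1-\tau\rho=\eta/(1+\tau^2)\in(0,\eta)$ and $d=w^0-y^0=-a-\eta'h$. Then
\[
\ip d{y^0}=-(1+\eta\eta')\ip ah-\eta\|a\|^2-\eta'\|h\|^2\ge0.082\beta\Delta-2.02\eta\ge0.075\beta\Delta .
\]
Moreover $-\ip d{y^2}=\ip d{y^0}-2\eta\ip da\ge\ip d{y^0}$, because $\eta'\|h\|<\|a\|$. Thus
\begin{equation}\label{gain}
\sigma\ip d{y^0}\ge0.075\Delta^2,\qquad-\sigma\ip d{y^2}\ge0.075\Delta^2 .
\end{equation}
We have $\beta\xi^0=Hw^0-y^0+\sigma d$, and $\beta\xi^j=Hw^j-y^j$ for $j=1,2,3$. Therefore
\begin{align*}
\beta(\xi^0-\xi^1)&=\sigma d-\gamma Ha-\eta\rho Hh-y^0,&\beta(\xi^1-\xi^3)&=2\rho Hh,\\
\beta(\xi^2-\xi^3)&=-\gamma Ha+\eta\rho Hh-y^2,&\beta(\xi^0-\xi^2)&=\sigma d-2(I-\tau\rho H)h .
\end{align*}
We now check the six inequalities in pairs.

First, $\eta\rho\le1/150$, so \eqref{est} gives $\eta\rho|\ip{Hh}{y^i}|+\|y^i\|^2\le0.022\Delta^2$ for $i=0,2$. With $1.99<\gamma<2$, it follows that
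\begin{align*}
\beta\ip{\xi^0-\xi^1}{y^0}&\ge\big(0.075-2(0.018+\tfrac1{150})-0.022\big)\Delta^2>0,\\
\beta\ip{\xi^2-\xi^3}{y^2}&\ge\big(1.99(0.018-\tfrac1{150})-0.022\big)\Delta^2>0 .
\end{align*}

Second, $\|h\|_H^2\ge0.01\Delta^2>\eta\ip{Ha}h>0$, so $\ip{Hh}{y^0}>0>\ip{Hh}{y^2}$. Hence $\ip{\xi^1-\xi^3}{y^0}>0$ and $\ip{\xi^3-\xi^1}{y^2}>0$. Adding these to the first pair gives $\ip{\xi^0-\xi^3}{y^0}>0$ and $\ip{\xi^2-\xi^1}{y^2}>0$.

Third, $\|I-\tau\rho H\|\le1$, since $0<\tau\rho<1$. By \eqref{est} and \eqref{gain}, both $\beta\ip{\xi^0-\xi^2}{y^0}$ and $\beta\ip{\xi^2-\xi^0}{y^2}$ are at least $(0.075-2\cdot0.147^2)\Delta^2>0$.
\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:lower} together prove \eqref{main}.

\subsection{The exact constant for small and nearly equal step sizes}

A different pattern of step sizes matches Theorem~\ref{thm:conv} asymptotically.

\begin{theorem}[Exact asymptotic constant]\label{thm:exact}
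If $\beta_+\to0$ and $\beta_-/\beta_+\to1$ with $\beta_-<\beta_+$, then $(2-\gamma^*)/\Delta^2\to1/32$.
\end{theorem}

\begin{proof}
In this limit $u=\Delta/(1+\sqrt{\beta_-/\beta_+})\sim\Delta/2$, so $K\le K_{1/2}\sim\Delta^2/16$. The first inequality in \eqref{upper} gives $\limsup(2-\gamma^*)/\Delta^2\le1/32$.

For the converse, fix $c\in(0,1/32)$ and take
\[
\eta=c\Delta^2,\qquad(\beta_0,\beta_1,\beta_2,\beta_3)=(\beta_+,\beta_+,\beta_-,\beta_-),\qquad a=(1,1),\qquad h=\frac\Delta4\Big(\frac{\beta_++\beta_-}2-1,\ 1\Big).
\]
Let $H_j=I-\beta_jM_0$. Then $\ip{H_ja}h$ equals $-\Delta^2/8$ for $j=0,1$ and $\Delta^2/8$ for $j=2,3$. Also
\[
\|h\|^2=\Delta^2/8+o(\Delta^2),\qquad\eta\ip{H_ja}a=2c\Delta^2+o(\Delta^2).
\]
Since $\beta_j\xi^j=H_jw^j-y^j$, and $\tau$ and $\rho$ are $1+O(\Delta^2)$, we have
\[
\beta_0\xi^0=-H_0a,\qquad\beta_1\xi^1=H_1a+h,\qquad\beta_2\xi^2=-H_2a,\qquad\beta_3\xi^3=H_3a-h,
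\]
each up to an error $O(\beta_+\Delta)=o(\Delta)$. Now $\|y^i\|=O(\Delta)$ and $\beta_j/\beta_+\to1$. Hence $\beta_+\ip{\xi^j}{y^i}/\Delta^2$ has the following limits:
\[
\begin{array}{c|cccc}
&j=0&j=1&j=2&j=3\\\hline
i=0&\frac18-2c&2c&-\frac18-2c&2c\\[2pt]
i=2&-\frac18-2c&2c&\frac18-2c&2c
\end{array}
\]
Because $c<1/32$, the entry with $j=i$ is strictly the largest in each row. So \eqref{six} eventually holds, and Proposition~\ref{prop:cyc} gives $2-\gamma^*\ge c\Delta^2$.
\end{proof}

\section{A Discussion about $\mathrm{PGA}_{a_2}$}\label{sec:5}

The other algorithm of \cite{You} that keeps its step size fixed is $\mathrm{PGA}_{a_2}$. With variable step sizes, it reads
\begin{equation}\label{a2}
x^{k+1}=x^k-\frac\gamma{1+s_k}\,e^k,\qquad s_k=\frac{\beta_k\|e^k\|_M^2}{\|e^k\|^2},
\end{equation}
with $s_k=0$ if $e^k=0$. Its convergence proof in \cite{You} also uses a norm that depends on $\beta$, so one might expect the same obstruction. However, the factor $1/(1+s_k)$ removes it on a range of step sizes three times as long.

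\begin{proposition}
Let Assumption~\ref{as} hold with $L=1$, let $\gamma\in(0,2)$, and let $0<\inf\beta_k\le\sup\beta_k\le3$. Then the iteration \eqref{a2} converges to a solution.
\end{proposition}

\begin{proof}
For $s\in[0,3]$ we have $2-s/2\ge2/(1+s)$. So \eqref{fejer}, with $t_k=\gamma/(1+s_k)$, gives
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{\gamma(2-\gamma)}{16}\|e^k\|^2 .
\]
Hence $\sum_k\|e^k\|^2<\infty$, and Lemma~\ref{lem} applies.
\end{proof}

We do not claim that the number $3$ is best possible.

\section{A Numerical Example}\label{sec:6}

The constant $1/300$ was chosen to give one short proof for all intervals. For a given interval, cycles can appear much further from $\gamma=2$. Consider
\[
\min_{x\in\C}\ 22x_1+10.5x_2+\tfrac12x_2^2,\qquad\C=\operatorname{conv}\{(0,0),\ (6.43,-3.23),\ (-4.43,7.63)\},
\]
for which $L=1$. Take $\gamma=1.9$ and repeat the step sizes $0.02,1,1,1$. Table~\ref{tab} lists a cycle, together with the vectors $n^k=(x^k-\tilde x^k)/\beta_k-F(x^k)$. Its last column gives $\ip{n^k}{y-\tilde x^k}$ for the two vertices $y\ne\tilde x^k$. These numbers are negative, so each $\tilde x^k$ is the required projection. One checks directly that $x^{k+1}=1.9\tilde x^k-0.9x^k$ and $x^4=x^0$.

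\begin{table}[ht]
\centering
\caption{A cycle with $\gamma=1.9$. The last column is rounded, and all other entries are exact.}\label{tab}
\smallskip
\begin{tabular}{cccccc}
\hline
$k$&$\beta_k$&$x^k$&$\tilde x^k$&$n^k$&$\ip{n^k}{y-\tilde x^k}$\\\hline
0&0.02&$(-3.87,-24.93)$&$(6.43,-3.23)$&$(-537,-1070.57)$&$-5.0,\ -5794.6$\\
1&1&$(15.7,16.3)$&$(0,0)$&$(-6.3,-10.5)$&$-6.6,\ -52.2$\\
2&1&$(-14.13,-14.67)$&$(-4.43,7.63)$&$(-31.7,-18.13)$&$-2.1,\ -147.4$\\
3&1&$(4.3,27.7)$&$(0,0)$&$(-17.7,-10.5)$&$-79.9,\ -1.7$\\\hline
\end{tabular}
\end{table}

The objective is nonnegative at the three vertices and negative at $\tilde x^2/4$, so no predictor is a solution. Since the inequalities are strict, the cycle is attracting. It also persists when the step size $1$ is lowered slightly. In that case, each of the two step sizes used alone gives convergence by \cite{You}.

\section{Conclusion}\label{sec:7}

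The full relaxation range $(0,2)$ of $\mathrm{PGA}_{b_2}$ cannot be guaranteed on any nontrivial interval of step sizes in $(0,1/L]$. We have determined the loss up to absolute constant factors on every such interval, and with its exact asymptotic constant for small and nearly equal step sizes. The threshold that is valid for all these intervals at once lies between $1+1/\sqrt2$ and $1.9$, and its exact value remains open. Our cycles use a prescribed periodic schedule and a non-separable $\theta$. We have not shown that they occur for the $\ell_1$ norm or under a particular line search.

\end{document}
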